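# Optimal Statistical Guarantees for Autoencoders under the Manifold Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for deep generative models commonly assume that the data are a $K$-Lipschitz image of a $d$-dimensional Gaussian or uniform vector. The standard Wasserstein error bound under this assumption, $K\sqrt d\,n^{-1/d}$, is the error of memorizing the $n$ training points. It has the same order as the error of a constant generator until $n$ is exponential in $d$. We determine the minimax error up to universal constants, for all $n\le e^{d^2}$ and every ambient dimension at least $d+\max\{d,\log n\}$. It is $K\sqrt{d\log(ed/\log n)/\log n}$ for $d\le n\le e^d$, and $Kn^{-1/d}$ afterwards. Thus a small fixed relative error $\eta$ takes $d^{\Theta(1/\eta^2)}$ samples, and with exponentially many samples the standard bound is too large by a factor $\sqrt d$. The upper bound comes from a generation guarantee for autoencoders that holds for all encoders and decoders at once, is evaluated on the training set, and does not involve the ambient dimension.

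## 1 Introduction

A latent variable generative model produces data by passing a simple random vector through a decoder. Variational Autoencoders (VAEs) (Kingma and Welling, 2014) and their adversarial and Wasserstein variants (Makhzani et al., 2015; Tolstikhin et al., 2018) learn this decoder together with an encoder. Their objectives have two terms: one asks that the training points be reconstructed from their codes, and the other that the codes resemble the prior. When does a small value of such an objective certify that the generated distribution is close to the true one, and how much data does this take?

The usual setting for these questions is the manifold assumption, under which the data are themselves the image of the prior by a $K$-Lipschitz map on $\mathbb R^d$. A constant generator then has Wasserstein error at most $K\sqrt d$. To improve on this by a large constant factor, the available bounds need exponentially many samples in $d$. They therefore say little once the intrinsic dimension reaches a few dozen.

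This work finds the best achievable error as a joint function of $n$ and $d$, together with an autoencoder objective that certifies and attains it.

### 1.1 Related Works

Our starting point is the PAC-Bayesian analysis of VAEs by Mbacke et al. (2023). Under the Gaussian manifold assumption, their Theorem 5.4 bounds the Wasserstein error by the empirical reconstruction loss plus latent regularization terms, with no explicit dependence on either dimension. That result concerns a fixed decoder, and uniformity over general decoder classes is left open. Its proof also uses the product coupling. Consequently, with high probability the bound is at least $\inf_y\mathbb E\|x-y\|$, which has order $K\sqrt d$ for Gaussian data at every sample size. Chen et al. (2025) allow a learned decoder, but likewise bound the distance between independent real and generated samples. Futami and Fujisawa (2025) give decoder-independent bounds for discrete latent spaces.

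For the uniform prior and $d>2$, Schreuder et al. (2021) and Vardanyan et al. (2024, Theorem 2) obtain the error $CK\sqrt d\,n^{-1/d}$. The exponent is optimal for fixed $d$; see also Tang and Yang (2023). Bai et al. (2019) obtain polynomial sample sizes for certain parametric families, including invertible networks, by matching the critics to the generators. To our knowledge, the minimax error for general Lipschitz generators was not known as a function of $d$.

We use several earlier ideas. Assigning one test function to each pair of candidates goes back to Yatracos (1985). Hermite truncation is a standard tool for learning under Gaussian inputs (Klivans et al., 2008). After division by $\sqrt d$, our three-regime rate is the order of the Sobolev approximation numbers found by Kühn et al. (2016). Our lower bound uses the eigenvalue bound of Micchelli and Wahba (1981), and its polynomial regime parallels the degree barrier for kernel regression (Ghorbani et al., 2021).

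### 1.2 Our Contributions

Our main result, Theorem 5.2, identifies the minimax Wasserstein error as $K\,r(n,d)$, up to universal constants, where

$$
r(n,d)=\begin{cases}
\sqrt d, & 1\le n<d,\\[3pt]
\sqrt{\dfrac{d\,\log(ed/\log n)}{\log n}}, & d\le n\le e^d,\\[8pt]
n^{-1/d}, & n>e^d.
\end{cases}\tag{1}
$$

It covers both priors and all $n\le e^{d^2}$. The upper bound holds in every ambient dimension. The lower bound holds even when the true latent codes are revealed, so not observing them costs only a constant factor.

The main tool is a finite family of critics on the latent space. It contains nearly optimal Kantorovich potentials for every pair of decoders built on given features, in every ambient dimension, and the logarithm of its size is nearly linear in the number of features. This family gives a generation guarantee that is uniform over encoders and decoders. Minimizing the guarantee attains (1).

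Section 2 fixes the setting. Section 3 constructs the critics, Section 4 derives the guarantees for autoencoders, and Section 5 establishes their optimality. Complete proofs follow in the supplementary material.

## 2 Preliminaries

### 2.1 Definitions and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $g\sharp p$ for the law of $g(z)$ when $z\sim p$. The standard Gaussian distribution on $\mathbb R^d$ is $\gamma_d$. The letters $c,C$ denote positive universal constants that may change between occurrences.

For a family $\mathcal F$ of real functions, called *critics*, let

$$
d_{\mathcal F}(q,p)=\sup_{f\in\mathcal F}\left|\mathbb E_qf-\mathbb E_pf\right|.
$$

The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\mathbb E\|x-y\|$ over couplings of $\mu$ and $\nu$. By Kantorovich duality, it is also the maximum of $\mathbb E_\mu f-\mathbb E_\nu f$ over $1$-Lipschitz functions $f$.

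### 2.2 Autoencoders and the Manifold Assumption

The latent space is $\mathbb R^d$ with $d\ge2$, and the prior $p$ is either $\gamma_d$ or the uniform distribution on $[0,1]^d$. The training points $x_1,\dots,x_n\in\mathbb R^D$ are independent with law $\mu$, and $\bar x$ is their average. The manifold assumption states that $\mu$ belongs to

$$
\mathcal M(d,D,K)=\{g^*\sharp p\;:\;g^*:\mathbb R^d\to\mathbb R^D\text{ is }K\text{-Lipschitz}\}.
$$

The map $g^*$ need not be injective. The minimax risk is

$$
\mathcal R_n(d,D,K)=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal M(d,D,K)}\mathbb E\,W_1(\mu,\hat\mu),
$$

where $\hat\mu$ ranges over all estimators, possibly randomized.

A *decoder* is a measurable map $g:\mathbb R^d\to\mathbb R^D$ with $\|g\|_{L^2(p)}<\infty$. An *encoder* enters our bounds only through its posteriors $q_i=q(\cdot\mid x_i)$. These may be any distributions, including the Gaussians of a VAE and point masses. The reconstruction loss and the aggregate posterior are

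$$
\hat L_{\rm rec}(g,q)=\frac1n\sum_{i=1}^n\mathbb E_{z\sim q_i}\|x_i-g(z)\|,
\qquad
\hat q=\frac1n\sum_{i=1}^nq_i .
$$

We treat $(q_1,\dots,q_n)$ as an arbitrary tuple, since averaging the posteriors of repeated training points changes neither quantity.

### 2.3 A Brief Introduction to Hermite Expansions

The normalized Hermite polynomials $H_\alpha$, $\alpha\in\mathbb N^d$, form an orthonormal basis of $L^2(\gamma_d)$. The degree of $H_\alpha$ is $|\alpha|=\sum_i\alpha_i$, and $\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i}$. If a Lipschitz map $G:\mathbb R^d\to\mathbb R^D$ has coefficients $G_\alpha\in\mathbb R^D$, then $\sum_\alpha|\alpha|\,\|G_\alpha\|^2=\sum_i\mathbb E\|\partial_iG\|^2$. Hence

$$
\sum_{|\alpha|>k}\|G_\alpha\|^2\le\frac1{k+1}\sum_{i=1}^d\mathbb E\|\partial_iG\|^2.\tag{2}
$$

Both priors are $1$-Lipschitz images of $\gamma_d$. The case $k=0$ therefore gives $\mathbb E\|x-\mathbb Ex\|^2\le K^2d$ under the manifold assumption.

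## 3 A General Bound with Finitely Many Latent Critics

Let $\Psi:\mathbb R^d\to\mathbb R^M$ be a measurable feature map whose coordinates are orthonormal in $L^2(p)$. It defines the decoder class

$$
\mathcal G_D=\{z\mapsto A\Psi(z):A\in\mathbb R^{D\times M}\},
$$

on which $\|A\Psi\|_{L^2(p)}=\|A\|_F$. We need one condition on the features.

**Assumption 1.** The map $\Psi$ satisfies Assumption 1 with parameters $\varepsilon\in(0,1]$ and $N\ge1$ if there is a measurable set $U$ with $p(U)\ge1-\varepsilon^2$ such that $\Psi(U)$ is covered by $N$ balls of radius $\varepsilon$.

Only $\log N$ will matter. For regular features it is polynomial in $d$, even when $M$ is exponential in $d$.

**Theorem 3.1.** *Under Assumption 1, there is a finite family $\mathcal F$ of measurable functions $\mathbb R^d\to[-1/\varepsilon,1/\varepsilon]$, with*

$$
\log(2|\mathcal F|)\le CM\varepsilon^{-2}\log(2MN)\log(2M/\varepsilon),
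$$

*that has the following property. Let $D$ be arbitrary, and let $g,g'\in\mathcal G_D$ have $L^2(p)$ norms at most $\rho$. Then, for every pair of random vectors $(z,z')$ with marginal laws $q$ and $q'$,*

$$
W_1(g\sharp p,g'\sharp p)\le\mathbb E\|g(z)-g'(z')\|+\rho\left[d_{\mathcal F}(q,p)+d_{\mathcal F}(q',p)+19\varepsilon\right].
$$

In words, if two decoders produce nearly the same points from two sets of codes, and both sets pass the tests in $\mathcal F$, then the decoders generate nearly the same distribution. Neither set of codes has to be close to the prior in $W_1$. This matters because $n$ points are always at distance at least $c\sqrt d\,n^{-1/d}$ from the prior (Remark 5.1).

*Proof idea.* After the features are quantized, the two decoders take at most $2N$ values. A Johnson–Lindenstrauss map sends these values to dimension $m=O(\varepsilon^{-2}\log(2MN))$. Because this map is linear, it sends both decoders into $\mathcal G_m$, which has only $mM$ parameters. We place an optimal potential in $\mathcal F$ for each pair in a net of $\mathcal G_m$. The projection depends on the decoders, but the resulting family does not. ∎

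## 4 Generalization Bounds for Generation

### 4.1 Piecewise Hermite Decoders

To apply Theorem 3.1, we need features that approximate all Lipschitz maps. Let $p_1$ be the one-dimensional marginal of $p$.

**Lemma 4.1.** *For every integer $L\ge1$, there are at most $L$ disjoint open intervals $I_j$, of total $p_1$-mass one, such that the increasing bijection $T_j:\mathbb R\to I_j$ carrying $\gamma_1$ to $p_1(\cdot\mid I_j)$ is $c_j$-Lipschitz, with*

$$
\sum_jp_1(I_j)\,c_j^2\le C/L^2.
$$

Fix integers $L\ge1$ and $1\le k\le d$, and set

$$
\varepsilon=\frac1{L\sqrt k}.
$$

For $\mathbf j=(j_1,\dots,j_d)$, let $Q_{\mathbf j}=\prod_iI_{j_i}$, and let $T_{\mathbf j}:\mathbb R^d\to Q_{\mathbf j}$ act by $T_{j_i}$ on coordinate $i$. The coordinates of our feature map are

$$
\psi_{\mathbf j,\alpha}(z)=p(Q_{\mathbf j})^{-1/2}\,\mathbf 1\{z\in Q_{\mathbf j}\}\,H_\alpha(T_{\mathbf j}^{-1}z),\qquad|\alpha|\le k.
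$$

They are orthonormal, and $M\le L^d\binom{d+k}{k}$. On the $p$-null set outside the cells, we redefine $\Psi$ to be its value at one fixed point of a cell. Then $\mathcal G_D$ contains the constant maps. For the Gaussian prior and $L=1$, it is the class of polynomial maps of degree at most $k$. Let $\Pi$ be the $L^2(p)$ projection onto $\mathcal G_D$.

**Proposition 4.2.** *Every $K$-Lipschitz map $g$ satisfies $\|g-\Pi g\|_{L^2(p)}\le CK\sqrt d\,\varepsilon$. Moreover, $\Psi$ satisfies Assumption 1 with this $\varepsilon$ and with $\log N\le Cd^2\log(2dL)$.*

From now on, $\mathcal F$ is the family that Theorem 3.1 provides for these features. It depends only on $p$, $L$ and $k$.

### 4.2 Generation Guarantees under the Manifold Assumption

Call the pair $(L,k)$ *admissible* if

$$
n\ge d^7L^{d+7}\binom{d+k}{k}.\tag{3}
$$

For any decoder $g$ and encoder $q$, define

$$
\rho(g)=\max\left\{K\sqrt d,\ \|g-\bar x\|_{L^2(p)}\right\},
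\qquad
\mathrm{Res}(g,q)=\mathbb E_{\hat q}\|g-\Pi g\|+\mathbb E_p\|g-\Pi g\|.
$$

**Theorem 4.3.** *Let $\mu\in\mathcal M(d,D,K)$ and let $(L,k)$ be admissible. With probability at least $1-1/n$, every decoder $g$ and every encoder $q$ satisfy*

$$
W_1(\mu,g\sharp p)\le\hat L_{\rm rec}(g,q)+\mathrm{Res}(g,q)+\rho(g)\left[d_{\mathcal F}(\hat q,p)+\frac{C}{L\sqrt k}\right].
$$

Given $K$, the right-hand side depends only on the model and the training set. Both networks may have been fitted on that same set. The term $\mathrm{Res}$ vanishes on $\mathcal G_D$. For other decoders, it charges for fine structure, such as spikes placed at the training codes.

*Proof idea.* Write $x_i=g^*(z_i)$. The unobserved codes $z_i$ pass the tests in $\mathcal F$, and the decoder $\Pi g^*$ approximately reconstructs the data from them. We compare this autoencoder with $(\Pi g,q)$ using Theorem 3.1. ∎

The bound suggests the objective

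$$
\mathcal L(g,q)=\hat L_{\rm rec}(g,q)+K\sqrt d\;d_{\mathcal F}(\hat q,p),\tag{4}
$$

which is that of a Wasserstein autoencoder with latent critics $\mathcal F$.

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, let $(\hat g,q)$ minimize (4), up to an additive error $K\sqrt d\,\varepsilon$, over all encoders and all $g\in\mathcal G_D$ with $\|g-\bar x\|_{L^2(p)}\le K\sqrt d$. Then*

$$
\mathbb E\,W_1(\mu,\hat g\sharp p)\le\frac{CK\sqrt d}{L\sqrt k}.
$$

With fewer than exponentially many samples, one takes $L=1$ and increases the degree. Once the degree reaches $d$, further samples are spent on refining the cells.

## 5 Minimax Bounds for Generation

The next result shows that no procedure improves on this order.

**Theorem 5.1.** *For either prior, all $d\ge2$, all $n\ge1$ and all $D\ge d+\max\{d,\log n\}$,*

$$
\mathcal R_n(d,D,K)\ge cK\,r(n,d).
$$

*Proof idea.* We place the data on the graph of a random Gaussian field with correlation length $\ell\asymp r(n,d)$. A spectral estimate shows that $n$ exact evaluations leave an uncertainty of order $\ell$ at a new point. The field is not globally Lipschitz, so we modify it on a set that the sample is unlikely to meet. Since a point of a graph reveals its latent code, the bound also applies when the codes are observed. ∎

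Optimizing $(L,k)$ in Theorem 4.4 now gives our main result.

**Theorem 5.2.** *For either prior, all $d\ge2$, all $1\le n\le e^{d^2}$ and all $D\ge d+\max\{d,\log n\}$,*

$$
cK\,r(n,d)\le\mathcal R_n(d,D,K)\le CK\,r(n,d).
$$

*The upper bound holds for every $D$. It is attained by the autoencoder of Theorem 4.4 with the admissible pair that maximizes $L\sqrt k$, or by the constant decoder $\bar x$ if no pair is admissible.*

For $n=d^\alpha$, with $\alpha\ge1$ fixed and $d$ large, the risk has order $K\sqrt{d/\alpha}$. Hence, for each small fixed $\eta$, reaching the error $\eta K\sqrt d$ takes $d^{\Theta(1/\eta^2)}$ samples, however large the ambient dimension is.

**Remark 5.1 (Memorization is suboptimal).** Both priors have density at most one, so $n$ balls of radius $t$ have total mass at most $n(t\sqrt{2\pi e/d})^d$. This is at most $1/2$ for $t=c\sqrt d\,n^{-1/d}$. Taking $g^*(z)=(Kz,0)$, every distribution with $n$ atoms therefore has error at least $cK\sqrt d\,n^{-1/d}$. For $e^d\le n\le e^{d^2}$, the empirical distribution is thus worse than the optimal autoencoder by a factor of order at least $\sqrt d$.

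## 6 Discussion and Conclusion

**The latent regularizer.** Theorem 4.3 applies to a trained VAE, but it measures the codes by $d_{\mathcal F}(\hat q,p)$ in place of the KL term. We do not claim that maximizing the evidence lower bound attains the minimax rate.

**Computation.** The results are statistical. The family $\mathcal F$ is very large, and we give no efficient method for evaluating or minimizing (4). Chen et al. (2022) give cryptographic evidence, in a related setting, that efficient critics cannot certify Wasserstein closeness.

**The remaining range.** For $n>e^{d^2}$, our proofs place $\mathcal R_n/K$ between $cn^{-1/d}$ and $Cn^{-1/(d+7)}$, under the same condition on $D$. The exact dependence on $d$ remains open there. It is also open for smaller ambient dimensions than those of Theorem 5.1.

**Conclusion.** Under the manifold assumption, a fixed relative accuracy needs only polynomially many samples in the intrinsic dimension. The exponential requirement in earlier bounds is the cost of approximating a distribution by its sample. Comparing two autoencoders of the same sample avoids that cost and gives the optimal rate.

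# Supplementary Material

## A Preliminaries

We use the following classical results.

**Proposition A.1 (Johnson and Lindenstrauss, 1984).** *Let $X$ be a set of at most $N'$ points in a Euclidean space, where $N'\ge2$, and let $\varepsilon\in(0,1]$. For every integer $m\ge C\varepsilon^{-2}\log N'$, there is a linear map $J$ into $\mathbb R^m$ such that*

$$
\frac{\|x-y\|}{1+\varepsilon}\le\|Jx-Jy\|\le\|x-y\|\qquad\text{for all }x,y\in X.
$$

**Proposition A.2 (Kirszbraun, 1934).** *A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.*

**Proposition A.3 (Caffarelli, 2000, one-dimensional case).** *The increasing map carrying $\gamma_1$ to $\gamma_1$ conditioned on an interval is $1$-Lipschitz.*

**Proposition A.4 (Gaussian concentration and Dudley's bound; Boucheron et al., 2013, Chapters 5 and 13).** *A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$. Next, let $T$ be a subset of the unit ball of a Hilbert space whose $\eta$-covering numbers are at most $(C/\eta)^m$ for $0<\eta\le1$. A separable centered Gaussian process with covariance $\mathbb EX_tX_{t'}=\langle t,t'\rangle$ satisfies*

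$$
\mathbb P\left(\sup_{t\in T}X_t>C'\sqrt m+u\right)\le e^{-u^2/2},
$$

*where $C'$ depends only on $C$.*

We also use the volume bound: a subset of a ball of radius $R$ in $\mathbb R^m$ contains an $\eta$-net of itself with at most $(1+2R/\eta)^m$ points.

## B Proofs of the results in Section 3

*Proof of Theorem 3.1.* By scaling, assume $\rho=1$.

**Construction.** Let $U'=U\cap\{\|\Psi\|\le\sqrt M/\varepsilon\}$. Since $\mathbb E_p\|\Psi\|^2=M$, we have $p(U')\ge1-2\varepsilon^2$. For $z\in U'$, let $\tilde\Psi(z)$ be the center of the first ball of the cover that contains $\Psi(z)$. Then $\tilde\Psi$ takes at most $N$ values, and on $U'$,

$$
\|\tilde\Psi-\Psi\|\le\varepsilon,\qquad\|\tilde\Psi\|\le2\sqrt M/\varepsilon.
$$

Take $m=\lceil C\varepsilon^{-2}\log(2M+2N+1)\rceil$ as in Proposition A.1. Let $\mathcal N$ be an $\varepsilon^2/(2\sqrt M)$-net of the Frobenius unit ball of $\mathbb R^{m\times M}$, with $|\mathcal N|\le(5\sqrt M/\varepsilon^2)^{mM}$.

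For each $(B,B')\in\mathcal N^2$, choose a $1$-Lipschitz function $f:\mathbb R^m\to[-1/\varepsilon,1/\varepsilon]$ maximizing

$$
\int_{U'}\left[f(B\tilde\Psi)-f(B'\tilde\Psi)\right]dp.\tag{B.1}
$$

The maximum exists because only finitely many values of $f$ are involved. Define

$$
\varphi=\begin{cases}f(B\tilde\Psi)&\text{on }U',\\-1/\varepsilon&\text{elsewhere,}\end{cases}
\qquad
\varphi'=\begin{cases}f(B'\tilde\Psi)&\text{on }U',\\1/\varepsilon&\text{elsewhere.}\end{cases}
$$

Let $\mathcal F$ consist of all these functions. Then $|\mathcal F|\le2|\mathcal N|^2$, which gives the stated bound on its size.

**Choice of two critics.** Let $g=A\Psi$ and $g'=A'\Psi$, with $\|A\|_F,\|A'\|_F\le1$. Let $X$ consist of the origin, the columns of $A$ and $A'$, and the values of $A\tilde\Psi$ and $A'\tilde\Psi$. Take the map $J$ that Proposition A.1 provides for $X$.

As $X$ contains the origin and the columns, $\|JA\|_F,\|JA'\|_F\le1$. The nearest points $B,B'\in\mathcal N$ to these matrices satisfy

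$$
\|B\tilde\Psi-JA\tilde\Psi\|\le\varepsilon,\qquad\|B'\tilde\Psi-JA'\tilde\Psi\|\le\varepsilon\qquad\text{on }U'.\tag{B.2}
$$

Let $\varphi,\varphi'$ be the critics attached to $(B,B')$.

**The critics are nearly feasible.** For $z,z'\in U'$,

$$
\begin{aligned}
\varphi(z)-\varphi'(z')&\le\|B\tilde\Psi(z)-B'\tilde\Psi(z')\|\\
&\le\|A\tilde\Psi(z)-A'\tilde\Psi(z')\|+2\varepsilon\\
&\le\|g(z)-g'(z')\|+4\varepsilon.
\end{aligned}
$$

If either point is outside $U'$, then $\varphi(z)-\varphi'(z')\le0$. The final inequality thus holds everywhere, and

$$
\mathbb E_q\varphi-\mathbb E_{q'}\varphi'\le\mathbb E\|g(z)-g'(z')\|+4\varepsilon.\tag{B.3}
$$

**The critics are nearly optimal.** Put $W=W_1(g\sharp p,g'\sharp p)\le2$. Choose a $1$-Lipschitz function $u$ with $u(0)=0$ and $\mathbb E_p[u(g)-u(g')]=W$. Let $\bar u$ be $u$ clipped to $[-1/\varepsilon,1/\varepsilon]$. Then

$$
|u(x)-\bar u(x)|\le(\|x\|-1/\varepsilon)_+\le\varepsilon\|x\|^2/4.
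$$

Clipping therefore changes the integral by at most $\varepsilon/2$. Restricting it to $U'$ changes it by at most $4\varepsilon$, and replacing $\Psi$ by $\tilde\Psi$ changes it by at most $2\varepsilon$. Hence

$$
\int_{U'}\left[\bar u(A\tilde\Psi)-\bar u(A'\tilde\Psi)\right]dp\ge W-7\varepsilon.
$$

The function $Jx\mapsto\bar u(x)/(1+\varepsilon)$ is well defined and $1$-Lipschitz on $J(X)$. After extension and clipping, it is a competitor in (B.1). By (B.2), the maximum in (B.1) is at least

$$
\frac{W-7\varepsilon}{1+\varepsilon}-2\varepsilon\ge W-11\varepsilon.
$$

The complement of $U'$ contributes at least $-4\varepsilon$ to $\mathbb E_p[\varphi-\varphi']$, so

$$
\mathbb E_p\varphi-\mathbb E_p\varphi'\ge W-15\varepsilon.\tag{B.4}
$$

The left-hand sides of (B.3) and (B.4) differ by at most $d_{\mathcal F}(q,p)+d_{\mathcal F}(q',p)$. This proves the theorem. ∎

## C Proofs of the results in Section 4

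### C.1 Proof of Lemma 4.1

For the uniform prior, take $L$ intervals of equal length. Each $T_j$ is a translate of the Gaussian distribution function divided by $L$, so we may take $c_j=1/L$.

For the Gaussian prior and $L<8$, take the whole line. For $L\ge8$, let $m_*$ be the first integer with $L2^{-m_*}<8$. For each $0\le m<m_*$, split $(m,m+1)$ and its reflection into $\lfloor L2^{-m}/8\rfloor\ge L2^{-m}/16$ equal intervals. Add the two tails beyond $\pm m_*$. There are at most $L/2+2\le L$ intervals.

Let $\phi$ be the Gaussian density. For an interval $I_j$ inside $\pm(m,m+1)$,

$$
T_j'(w)=\frac{\phi(w)\,\gamma_1(I_j)}{\phi(T_jw)}\le|I_j|\,\frac{\sup_{I_j}\phi}{\inf_{I_j}\phi}\le\frac{16\cdot2^m}{L}\,e^{m+1/2}.
$$

These intervals contribute at most $CL^{-2}\sum_m4^me^{2m-m^2/2}\le CL^{-2}$ to the sum. On the tails we may take $c_j=1$, by Proposition A.3. Their total mass is at most $2e^{-m_*^2/2}\le C4^{-m_*}\le CL^{-2}$. ∎

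### C.2 Proof of Proposition 4.2

**Approximation.** The map $g\circ T_{\mathbf j}$ is Lipschitz, and its $i$-th partial derivative has norm at most $Kc_{j_i}$. On $Q_{\mathbf j}$, the projection $\Pi$ truncates the Hermite expansion of this map at degree $k$. By (2) and Lemma 4.1,

$$
\|g-\Pi g\|_{L^2(p)}^2\le\frac{K^2}{k+1}\sum_{\mathbf j}p(Q_{\mathbf j})\sum_{i=1}^dc_{j_i}^2\le\frac{CK^2d}{kL^2}.
$$

**Covering.** Let $t=\sqrt{2\log(4d/\varepsilon^2)}$, so that $\gamma_d([-t,t]^d)\ge1-\varepsilon^2/2$. Let $U$ be the union of the sets $T_{\mathbf j}([-t,t]^d)$ over the cells with $p(Q_{\mathbf j})\ge\varepsilon^2/(2L^d)$. Then $p(U)\ge1-\varepsilon^2$.

In one variable, $H_j(w)=\mathbb E(w+\mathrm iY)^j/\sqrt{j!}$ with $Y\sim\gamma_1$. Since $|\mathbb EY^l|\le\sqrt{j!}$ for $l\le j$, the binomial formula gives $|H_j(w)|\le(1+|w|)^j$. It follows that $\|\nabla H_\alpha\|\le\sqrt k(1+t)^k$ on $[-t,t]^d$ when $|\alpha|\le k$.

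Each cell carries at most $4^d$ features. For a retained cell, $w\mapsto\Psi(T_{\mathbf j}w)$ is therefore Lipschitz on $[-t,t]^d$ with constant

$$
\Lambda=2^d\sqrt k\,(1+t)^k\sqrt{2L^d}/\varepsilon.
$$

The volume bound gives $N\le L^d(1+2t\sqrt d\,\Lambda/\varepsilon)^d$. Using $k\le d$ and $1/\varepsilon\le L\sqrt d$, we obtain $\log N\le Cd^2\log(2dL)$. ∎

### C.3 Proof of Theorem 4.3

Write $x_i=g^*(z_i)$ with independent $z_i\sim p$, and let $p_n$ be the empirical distribution of the $z_i$. Define

$$
a=\|g^*-\Pi g^*\|_{L^2(p)},\qquad
\hat a=\mathbb E_{p_n}\|g^*-\Pi g^*\|,\qquad
b=\|\bar x-\mathbb E_pg^*\|,
$$

and

$$
\xi=d_{\mathcal F}(p_n,p)+19\varepsilon+\frac{a+\hat a+2b}{K\sqrt d}.
$$

The variable $\xi$ does not depend on the model. The theorem follows at once from the next two lemmas.

**Lemma C.1.** *For every sample, decoder and encoder,*

$$
W_1(\mu,g\sharp p)\le\hat L_{\rm rec}(g,q)+\mathrm{Res}(g,q)+\rho(g)\left[d_{\mathcal F}(\hat q,p)+\xi\right].
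$$

*Proof.* Let $g^\circ=\Pi g^*-\mathbb E_pg^*+\bar x$. Since $\mathcal G_D$ contains the constants, the maps $g^\circ-\bar x$ and $\Pi g-\bar x$ are the projections of $g^*-\mathbb E_pg^*$ and $g-\bar x$. Their norms are therefore at most $K\sqrt d$ and $\rho(g)$, respectively.

Draw $I$ uniformly from $\{1,\dots,n\}$, and then draw $z'\sim q_I$. Given the sample, the pair $(z_I,z')$ has marginals $p_n$ and $\hat q$. The triangle inequality through $x_I$ gives

$$
\mathbb E\|g^\circ(z_I)-\Pi g(z')\|\le\hat a+b+\hat L_{\rm rec}(g,q)+\mathbb E_{\hat q}\|g-\Pi g\|.
$$

Theorem 3.1, applied to the two maps translated by $\bar x$, now yields

$$
\begin{aligned}
W_1(g^\circ\sharp p,(\Pi g)\sharp p)\le{}&\hat a+b+\hat L_{\rm rec}(g,q)+\mathbb E_{\hat q}\|g-\Pi g\|\\
&+\rho(g)\left[d_{\mathcal F}(p_n,p)+d_{\mathcal F}(\hat q,p)+19\varepsilon\right].
\end{aligned}
$$

Add the bounds $W_1(\mu,g^\circ\sharp p)\le a+b$ and $W_1((\Pi g)\sharp p,g\sharp p)\le\mathbb E_p\|g-\Pi g\|$, and use $\rho(g)\ge K\sqrt d$. ∎

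**Lemma C.2.** *If $(L,k)$ is admissible, then $\mathbb E\xi\le C\varepsilon$ and $\mathbb P(\xi>C\varepsilon)\le1/n$.*

*Proof.* We have $M\le(4L)^d$ and $\varepsilon^{-6}\le d^3L^6$. Theorem 3.1, Proposition 4.2 and (3) give

$$
\log(2|\mathcal F|)\le CM\varepsilon^{-2}d^3\log^2(2dL)\le CM(dL)^7\varepsilon^4\le Cn\varepsilon^4.
$$

Also $n\ge(dL)^7\ge\varepsilon^{-7}$, so $\log(4n)\le Cn^{3/7}\le Cn\varepsilon^4$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$
d_{\mathcal F}(p_n,p)\le\frac1\varepsilon\sqrt{\frac{2\log(2|\mathcal F|/\delta)}n}.
$$

Thus $d_{\mathcal F}(p_n,p)\le C\varepsilon$, both in expectation and with probability at least $1-1/(4n)$.

Proposition 4.2 gives $a\le CK\sqrt d\,\varepsilon$. The variable $\hat a$ has mean at most $a$ and variance at most $a^2/n$, so $\mathbb P(\hat a>3a)\le1/(4n)$.

Finally, $\mathbb Eb\le K\sqrt{d/n}$, and $b$ is a $(K/\sqrt n)$-Lipschitz function of $nd$ standard Gaussian variables. By Proposition A.4, with probability at least $1-1/(4n)$,

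$$
b\le K\,\frac{\sqrt d+\sqrt{2\log(4n)}}{\sqrt n}\le CK\sqrt d\,\varepsilon.
$$

Combining these estimates proves both claims. ∎

### C.4 Proof of Theorem 4.4

The decoder $g^\circ$ from Lemma C.1 is feasible. With the encoder $q_i=\delta_{z_i}$, its objective is at most

$$
\hat a+b+K\sqrt d\;d_{\mathcal F}(p_n,p)\le K\sqrt d\,\xi.
$$

Hence $\mathcal L(\hat g,q)\le K\sqrt d\,(\xi+\varepsilon)$ for the approximate minimizer. Every feasible decoder has $\mathrm{Res}=0$ and $\rho=K\sqrt d$. Lemma C.1 therefore gives

$$
W_1(\mu,\hat g\sharp p)\le K\sqrt d\,(2\xi+\varepsilon),
$$

and Lemma C.2 concludes the proof.

A measurable approximate minimizer exists. Indeed, write $g=\bar x+A\Psi$. For fixed $(A,q_1,\dots,q_n)$ with finite objective, the objective is Lipschitz in the data, with a constant independent of these parameters. It suffices to partition the data space into countably many small Borel sets and choose one parameter value on each. ∎

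## D Proofs of the results in Section 5

### D.1 Proof of Theorem 5.1

Let $s=\lceil\max\{d,\log n\}\rceil$, so that $D\ge d+s$ and $n\le e^s$. Let $\Phi$ be a Hilbert space feature map of the Gaussian kernel:

$$
\langle\Phi(w),\Phi(w')\rangle=e^{-\|w-w'\|^2/2}.
$$

For $\ell>0$, the operator $\Sigma_\ell=\mathbb E_{z\sim p}[\Phi(z/\ell)\otimes\Phi(z/\ell)]$ has trace one. Call $\ell$ *unresolved* if the $n$ largest eigenvalues of $\Sigma_\ell$ sum to at most $1/2$.

Let $h:\mathbb R^d\to\mathbb R^s$ be a continuous centered Gaussian field with independent coordinates, each with covariance $(\ell^2/s)\,e^{-\|z-z'\|^2/(2\ell^2)}$. For a constant $\Lambda_0$, define

$$
U_h=\{z:\|h(z')-h(z)\|\le\Lambda_0\|z'-z\|\text{ for all }z'\in\mathbb R^d\}.
$$

**Lemma D.1.** *There is a universal $\Lambda_0$ such that $\mathbb P(z\notin U_h)\le10^{-3}e^{-s}$ for every fixed $z$.*

*Proof.* By stationarity and scaling, take $z=0$ and $\ell=1$. For $t>0$ and a unit vector $\omega\in\mathbb R^d$, put

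$$
v(t,\omega)=\frac{\Phi(t\omega)-\Phi(0)}t=\int_0^1\partial_\omega\Phi(ut\omega)\,du.
$$

The map $\Phi$ is $1$-Lipschitz, and $\|\partial_\omega^2\Phi\|=\sqrt3$. Hence $v$ is $1$-Lipschitz in each of $t$ and $\omega$, and $\|v\|\le\min\{1,\sqrt2/t\}$. One ball of radius $\eta$ covers all values with $t\ge\sqrt2/\eta$. The range of $v$ thus has $\eta$-covering number at most $(C/\eta)^{d+2}$.

The variable $\sqrt s\,\sup_{z'\ne0}\|h(z')-h(0)\|/\|z'\|$ is the supremum of the canonical Gaussian process on the vectors $\theta\otimes v(t,\omega)$, where $\theta$ is a unit vector in $\mathbb R^s$. This set has covering numbers at most $(C/\eta)^{s+d+2}\le(C/\eta)^{3s}$. Apply Proposition A.4 with $u=4\sqrt s$, and note that $e^{-8s}\le10^{-3}e^{-s}$. ∎

**Lemma D.2.** *If $\ell$ is unresolved, then $\mathcal R_n(d,D,K)\ge cK\ell$.*

*Proof.* The restriction of $h$ to $U_h$ is $\Lambda_0$-Lipschitz. Let $\tilde h$ be a $\Lambda_0$-Lipschitz extension of it to $\mathbb R^d$. The allowed pairs $(h,\tilde h)$ form a Borel set for the topology of locally uniform convergence, so the Jankov–von Neumann selection theorem provides a universally measurable choice of $\tilde h$. Define

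$$
g_h(z)=\frac K{\sqrt2}\left(z,\ \frac{\tilde h(z)}{\Lambda_0},\ 0\right)\in\mathbb R^D,\qquad\mu_h=g_h\sharp p.
$$

Then $\mu_h\in\mathcal M(d,D,K)$. For two fields $h,h'$ and any $z,z'$,

$$
\frac{\|\tilde h(z)-\tilde h'(z)\|}{\Lambda_0}\le\frac{\|\tilde h(z)-\tilde h'(z')\|}{\Lambda_0}+\|z-z'\|\le\frac2K\,\|g_h(z)-g_{h'}(z')\|.
$$

Integrating against any coupling gives

$$
W_1(\mu_h,\mu_{h'})\ge\frac K{2\Lambda_0}\,\mathbb E_p\|\tilde h-\tilde h'\|.\tag{D.1}
$$

Draw $z_1,\dots,z_n\sim p$ independently of each other and of $h$. Given $(z_i,h(z_i))_{i\le n}$, let $h'$ be a conditionally independent copy of $h$. Then $h'(z_i)=h(z_i)$ for all $i$, and $(h',z_1,\dots,z_n)$ has the same law as $(h,z_1,\dots,z_n)$. Let $z_0\sim p$ be independent of all these variables.

Let $\tau\in[0,1]$ be the distance from $\Phi(z_0/\ell)$ to the span of $\Phi(z_1/\ell),\dots,\Phi(z_n/\ell)$. The projection $P$ onto this span has rank at most $n$ and is independent of $z_0$. Since $\ell$ is unresolved,

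$$
\mathbb E\tau\ge\mathbb E\tau^2=1-\mathbb E\operatorname{tr}(P\Sigma_\ell)\ge\tfrac12.
$$

Given $z_0,\dots,z_n$, the vector $\Delta=h(z_0)-h'(z_0)$ is centered Gaussian with covariance $(2\ell^2\tau^2/s)I_s$. A standard Gaussian vector in $\mathbb R^s$ has expected norm at least $\sqrt{2s/\pi}$. Therefore

$$
\mathbb E\|\Delta\|\ge\ell/\sqrt\pi,\qquad\mathbb E\|\Delta\|^2\le2\ell^2.
$$

Let $\Omega'$ be the event that $z_1,\dots,z_n\in U_h\cap U_{h'}$, and let $\Omega=\Omega'\cap\{z_0\in U_h\cap U_{h'}\}$. Lemma D.1 gives $\mathbb P(\Omega^c)\le2(n+1)10^{-3}e^{-s}\le0.004$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[\mathbf 1_\Omega\|\Delta\|]\ge\left(\pi^{-1/2}-\sqrt{0.008}\right)\ell\ge0.4\,\ell.
$$

Consider any estimator with worst-case risk $R$. Run it, with the same internal randomness, on $(g_h(z_i))_{i\le n}$ and on $(g_{h'}(z_i))_{i\le n}$. On $\Omega'$ these samples coincide, and so do the outputs. The triangle inequality and (D.1) give

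$$
2R\ge\mathbb E\left[\mathbf 1_{\Omega'}W_1(\mu_h,\mu_{h'})\right]\ge\frac K{2\Lambda_0}\,\mathbb E[\mathbf 1_\Omega\|\Delta\|]\ge\frac{K\ell}{5\Lambda_0}.\qquad∎
$$

**Lemma D.3.** *There is a universal $c_0>0$ for which the following hold.*

1. *The scale $\ell=n^{-1/d}/(2\sqrt{2\pi})$ is unresolved.*
2. *If $k\ge1$ is an integer and $n\le(c_0d/(32k))^k$, then $\ell=\sqrt{c_0d/(8k)}$ is unresolved.*

*Proof.* The kernel and the prior are both products. The nonzero eigenvalues of $\Sigma_\ell$ are therefore the $d$-fold products of those of the integral operator with kernel $e^{-(y-y')^2/(2\ell^2)}$ on $L^2(p_1)$. Write the latter as $\lambda_0\ge\lambda_1\ge\cdots$. They sum to one.

Since $p_1$ has density at most one, Schur's test gives $\lambda_0\le\ell\sqrt{2\pi}$. For the first choice of $\ell$, this yields $n\lambda_0^d\le2^{-d}$ and proves the first claim.

For the second claim, let $Y,Y'\sim p_1$ be independent. Take $c_0$ to be the smaller value, over the two priors, of $\frac12\mathbb E[1-e^{-(Y-Y')^2}]$. The hypothesis implies $\ell\ge1$. Testing the operator on the constant function gives

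$$
\lambda_0\ge\mathbb Ee^{-(Y-Y')^2/(2\ell^2)}\ge1-\ell^{-2}.
$$

Its Hilbert–Schmidt norm and the concavity of $x\mapsto1-e^{-x}$ give

$$
\lambda_0^2\le\mathbb Ee^{-(Y-Y')^2/\ell^2}\le1-2c_0\ell^{-2}.
$$

Hence $\beta=1-\lambda_0$ satisfies $8k/d\le\beta\le8k/(c_0d)$.

Consider the products in which fewer than $k$ factors have a nonzero index. By Chebyshev's inequality, their sum is

$$
\mathbb P\left(\mathrm{Bin}(d,\beta)<k\right)\le\frac{d\beta}{(d\beta-k)^2}\le\frac8{49}.
$$

Each remaining product is at most $\beta^k$, and $n\beta^k\le4^{-k}$ by hypothesis. The $n$ largest eigenvalues thus sum to at most $8/49+1/4<1/2$. ∎

*Proof of Theorem 5.1.* Lemmas D.2 and D.3(1) give $\mathcal R_n\ge cKn^{-1/d}$ for all $n$. This settles the case $n>e^d$.

For $d\le n\le e^d$, put

$$
u=\log n,\qquad y=\log(ed/u)\ge1,\qquad\kappa=u/y.\tag{D.2}
$$

Then $\kappa\ge1/3$ and $r(n,d)^2=d/\kappa=ye^{y-1}$. Choose a universal $y_0$ such that $c_0\,ye^{y-1}/160\ge e^{y/2}$ for all $y\ge y_0$.

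If $y<y_0$, then $r(n,d)\le C$, and the bound $cKn^{-1/d}\ge cK/e$ suffices. If $y\ge y_0$, take $k=\lceil2\kappa\rceil\le5\kappa$. Then

$$
\left(\frac{c_0d}{32k}\right)^k\ge e^{ky/2}\ge e^{\kappa y}=n.
$$

Lemmas D.2 and D.3(2) give $\mathcal R_n\ge cK\sqrt{d/k}\ge cK\,r(n,d)$.

Finally, $\kappa\le2$ when $n=d$. The risk is nonincreasing in $n$, so $\mathcal R_n\ge\mathcal R_d\ge cK\sqrt d$ for $n<d$. ∎

### D.2 Proof of Theorem 5.2

Only the upper bound remains. The constant decoder $\bar x$ has risk at most $2K\sqrt d$. Together with Theorem 4.4, this shows that the stated estimator always has risk at most $CK\sqrt d$, which settles the case $n<d$.

Suppose $d\le n\le e^d$, and use the notation (D.2). If $\kappa<64$, then $r(n,d)\ge\sqrt d/8$, and the preceding bound suffices. Otherwise take $L=1$ and $k=\lfloor\kappa/64\rfloor$, so that $1\le k\le d$. We have $d\le\binom{d+k}{k}\le(2ed/k)^k$, and $x\mapsto x\log(2ed/x)$ is increasing on $(0,d]$. Therefore

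$$
\log\left[d^7\binom{d+k}{k}\right]\le8k\log\frac{2ed}k\le\frac\kappa8\log\left(128\,ye^y\right)\le\kappa y=\log n.
$$

The pair is admissible, and Theorem 4.4 bounds the risk by $CK\sqrt{d/\kappa}=CK\,r(n,d)$.

Now suppose $n>e^d$. The preceding argument with $u=d$ shows that the risk is at most $CK$. Take $k=d$ and $L=\lfloor n^{1/(d+7)}/11\rfloor$. If $L\ge1$, this pair is admissible, because

$$
d^7\binom{2d}{d}\le7!\,e^d\,4^d\le11^{d+7}.
$$

Theorem 4.4 then bounds the risk by $CK/L\le CKn^{-1/(d+7)}$. If $L=0$, then $n^{-1/(d+7)}>1/11$, and the bound $CK$ gives the same conclusion. For $n\le e^{d^2}$,

$$
n^{-1/(d+7)}=n^{-1/d}\exp\left(\frac{7\log n}{d(d+7)}\right)\le e^7\,n^{-1/d},
$$

which completes the proof. ∎
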